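# A critical damping ratio for basis-free Inverse Optimal Control with additive costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Optimal Control (IOC) methods based on the minimum principle recover finitely many weights of known basis functions. This paper asks when one trajectory determines the functions themselves. The plant is smooth, possibly nonlinear, of any order, and regulated to an equilibrium. The unknown part of the cost is a sum of smooth penalties on known scalar signals. Under controllability and relative-degree assumptions, there is an explicit critical damping ratio, fixed by the phases of these signals in the dominant closed-loop mode. Above it, arbitrarily late tails of the trajectory leave an infinite-dimensional ambiguity. Below it, every sufficiently late tail determines the penalties on the visited ranges up to finitely many parameters. If in addition the closed-loop poles are rationally independent, all modes are excited and finitely many rank tests hold, the penalties are unique. Under a smoothness bound, the soft-constrained method is then Hölder stable with exponent arbitrarily close to one, whatever basis is used. With distinct phases and sufficiently light damping, a finite observation window suffices. For the under-damped second-order model of Islam, Herrmann and Carrasco, the critical ratio is 0.2646….

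## I. Introduction

Inverse Optimal Control (IOC) infers a cost function from motion that is assumed to minimise it. The cost is usually a weighted sum of basis functions chosen by the user. In applications such as human motion, however, the shape of a penalty is as uncertain as its weight. A basis may fit the data exactly, with unique weights, while a different cost outside the basis explains the same data.

The problem goes back to Kalman [2]. The soft-constrained method [3], [4] and the hard-constrained method [5] minimise the violation of the optimality conditions. Their uniqueness theory consists of rank conditions for a finite basis [5], [6], and recent identifiability results such as [7], [8] also concern finitely many parameters. Injectivity results use whole families of optimal trajectories [9], and the non-uniqueness of unrestricted costs is described in [10]. The closest basis-free result known to us is that of Terekhov et al. [11], who recover an additive objective in a static problem from a surface of minimisers. Busvelle and Gauthier [12] recover an unknown function in the dynamics on the states visited by one experiment.

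Islam, Herrmann and Carrasco [1] asked which trajectories, initial conditions and dynamics make the two minimum principle methods solvable. For second-order linear plants with quadratic costs, they showed failure on a single real mode. They also gave numerical evidence that the soft-constrained method succeeds on under-damped trajectories. This suggests that oscillation makes a trajectory informative.

We determine how much oscillation is needed when the penalties are arbitrary smooth functions. Under Assumptions 1 and 2 (controllability, convergence under smooth feedback, and a relative-degree condition), the results are as follows.

1. If the penalised signals revisit their values often enough, the ambiguity is finite-dimensional. Under Assumptions 3 and 4 (non-resonance, excitation and rank tests), it is trivial and the recovery is stable (Theorem 1). If too many signals take values that never recur, it is infinite-dimensional (Theorem 2).
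2. An explicit damping ratio separates the case in which all late tails have finite-dimensional ambiguity from the case in which they do not (Theorem 3).
3. Under all four assumptions, with distinct phases and sufficiently light damping, a finite piece of a late tail determines the penalties exactly (Theorem 4).

For fully actuated mechanical plants with known control cost, we also show that every under-damped trajectory determines the position and velocity penalties near the equilibrium, whereas late tails of over-damped ones do not (Theorem 5).

Several ingredients have precedents. Following repeated coordinate values is the path technique for ridge functions [13], and composing the resulting involutions goes back to John [14]. Excluding super-exponential decay is the small-solution question for delay equations [15]. Differentiating a functional equation until it becomes a contraction is standard [16].

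Section II sets up the problem. Section III treats general trajectories, and Section IV treats under-damped and over-damped ones. Examples and conclusions follow in Sections V and VI.

## II. Preliminaries

Gradients and costates are row vectors, and smooth means $C^\infty$. Constants $C,c>0$ may change from line to line. They may depend on the plant, the signals and the trajectory, but not on the penalties being compared.

The primary problem is

$$
\min_u\int_{t_0}^\infty\Big(\ell_0(x,u)+\sum_{i=1}^k q_i(y_i)\Big)dt,\qquad \dot x=f(x,u),\quad y_i=h_i(x,u), \tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $k>m$. The functions $f,h_i,\ell_0$ are known, smooth and zero at the origin. The signals $y_i$ are called *channels*.

The penalties $q_i\in C^\infty(\mathbb R)$ are unknown, with $q_i(0)=q_i'(0)=0$. The weights $q_i''(0)$ are known for $i$ in a possibly empty set $\mathcal K$. The linear-quadratic problem of [1] is the case $y_i=x_i$, $\ell_0=Eu^2$, with linear $f$ and quadratic $q_i$.

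One trajectory $(x(t),u(t))$ satisfying the minimum principle for (1) is observed. Write $A(t)=f_x$ and $B(t)=f_u$ along it, and $M,N$ for these matrices at the origin.

**Assumption 1.** The pair $(M,N)$ is controllable, $x(t_0)\ne0$ and $x(t)\to0$. Moreover, $u=\kappa(x)$ for a smooth $\kappa$ with $\kappa(0)=0$, and $\bar M=M+N\kappa_x(0)$ is Hurwitz.

This is the usual situation for optimal regulators near an equilibrium [17]. For $s\ge t\ge t_0$, some $c_0>0$ and each fixed $l$, it gives

$$
|x(s)|\le Ce^{-c_0(s-t)}|x(t)|,\qquad |y_i^{(l)}(t)|\le C|x(t)|. \tag{2}
$$

The second bound holds because $y_i^{(l)}$ is a smooth function of $x$ that vanishes at zero.

**Assumption 2.** Each channel has a relative degree $r_i\ge0$ near the closure of the trajectory. That is, with $h_i^0=h_i$ and $h_i^{j+1}=(\partial_xh_i^j)f$, the functions $h_i^j$ do not depend on $u$ for $j<r_i$. Any $m$ of the rows $g_i=\partial_uh_i^{r_i}$ are linearly independent at each point of that closure.

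For a controllable linear plant with one input and non-zero linear channels, Assumption 2 is automatic.

### A. Soft-constrained method

The conditions of the minimum principle are linear in the cost and the costate. It is therefore enough to study the difference $\psi=\hat q-q$ between a candidate and the true penalties. We call $\psi$ *admissible* if it is smooth, $\psi_i(0)=\psi_i'(0)=0$ for all $i$, and $\psi_i''(0)=0$ for $i\in\mathcal K$.

Put $w_i(t)=\psi_i'(y_i(t))$. A locally absolutely continuous costate difference $p$ has the residual $e=(e_1,e_2)$, where

$$
e_1=\dot p+pA+\sum_iw_i\,\partial_xh_i,\qquad e_2=pB+\sum_iw_i\,\partial_uh_i. \tag{3}
$$

On exact data, the soft-constrained method minimises

$$
\mathcal S_T(\psi)=\inf_p\|e\|_{L^2[t_0,T]},\qquad T\le\infty .
$$

An admissible $\psi$ is an *ambiguity on* $[t_0,T]$ if $e\equiv0$ there for some $p$. If no window is named, $T=\infty$.

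Nothing can be learned about $q_i$ outside the closure $Y_i$ of $y_i([t_0,\infty))$. We measure the error by

$$
\|\psi\|_Y=\max_i\sup_{Y_i}|\psi_i'|,
$$

and call $\psi$ *trivial* if this is zero. Let $\mathcal A(t_0)$ be the space of ambiguities modulo trivial ones. The IOC problem is *solvable* if $\mathcal A(t_0)=\{0\}$. Increasing $t_0$ means observing a later tail of the same trajectory.

Finally, $\|\psi\|_K$ is the $C^K$ norm on a fixed compact interval $\mathcal J$ containing every $Y_i$ in its interior.

### B. Hard-constrained method

The hard-constrained method imposes $e_1=0$ with a zero terminal costate and minimises $\|e_2\|_{L^2}$. Whenever its integrals converge, its residual is at least the soft residual. Two candidates with zero hard residual therefore differ by an ambiguity, so our uniqueness results cover this method too. So do the non-uniqueness results, because the ambiguities we construct have $w=0$ and $p=0$ for large $t$.

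**Remark 1.** This comparison conflicts with Lemma 4(ii) of [1] and the explanation of its Example 3. The expressions for $H_rN$ and $H_cN$ given there omit cross terms. With these restored, and in the notation of [1], $\det[H_rN\ \ H_cN]=|x_0|^2(\delta_1\delta_2+\mu_1\mu_2)$. Its vanishing does not depend on the direction of $x_0$.

### C. Motivation

After $p$ is eliminated, (3) gives $m$ equations for $k>m$ unknown signals $w_i$. The missing information must come from the fact that $w_i(t)=w_i(t')$ whenever $y_i(t)=y_i(t')$. Solvability should therefore depend on how many channels are simultaneously at values they will never take again.

## III. Solvability for a general nonlinear primary problem

Assumptions 1 and 2 hold throughout this section.

### A. Two forms of the residual

Since $(A,B)\to(M,N)$, the observability Gramian of $\dot p=-pA$ with output $pB$ over $[t,t+1]$ has a positive definite limit. By variation of constants, there is $t_1\ge\max(t_0,0)$ such that

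$$
\sup_{[t,t+1]}|p|\le C\big(\|w\|_{L^2[t,t+1]}+\|e\|_{L^2[t,t+1]}\big),\qquad t\ge t_1. \tag{4}
$$

We increase $t_1$ when needed.

Let $\bar h_i(x)=h_i(x,\kappa(x))$. Let $\Phi(s,t)$ be the transition matrix of $A+B\kappa_x$, which decays exponentially in $s-t$. Define

$$
\bar p(t)=\int_t^\infty\sum_iw_i(s)\,\partial_x\bar h_i(x(s))\,\Phi(s,t)\,ds. \tag{5}
$$

This costate satisfies $e_1+e_2\kappa_x=0$. Its residual is thus $(-\bar e\kappa_x,\bar e)$, where $\bar e$ denotes its $e_2$.

**Lemma 1.** For every $p$, $\|\bar e\|\le C\|e\|$, both in $L^2[t_0,\infty)$ and in $L^\infty[t_0,\infty)$. In particular, $\psi$ is an ambiguity if and only if $\bar e\equiv0$.

*Proof:* Assume the norm of $e$ is finite. Then $p$ is bounded, by (4). The difference $\tilde p=p-\bar p$ satisfies

$$
\dot{\tilde p}+\tilde p(A+B\kappa_x)=e_1+e_2\kappa_x,\qquad \tilde pB=e_2-\bar e .
$$

Boundedness gives $\tilde p(t)=-\int_t^\infty(e_1+e_2\kappa_x)(s)\Phi(s,t)\,ds$. Young's inequality bounds $\tilde p$, and the second equation then bounds $\bar e$. ∎

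**Lemma 2.** Let $R\ge\max_ir_i$ be an integer and put $s_i=R-r_i$. Let $Z$ collect $p$ and all $w_i^{(l)}$ with $l<s_i$. For smooth $p$,

$$
\sum_i(-1)^{r_i}w_i^{(s_i)}g_i=e_2^{(R)}+\mathcal L\big(Z,e_1,\dots,e_1^{(R-1)}\big), \tag{6}
$$

where $\mathcal L$ is linear, with smooth bounded coefficients depending on $t$.

*Proof:* Put $B_0=B$ and $B_{l+1}=\dot B_l-AB_l$, and write $c_i^j=\partial_xh_i^j$ along the trajectory. For $j<r_i$, we have $c_i^{j+1}=\dot c_i^j+c_i^jA$ and $c_i^jB=\partial_uh_i^{j+1}$. Hence

$$
c_i^jB_{l+1}=\tfrac{d}{dt}(c_i^jB_l)-c_i^{j+1}B_l .
$$

By induction, $c_i^jB_l$ is zero for $j+l<r_i-1$ and equals $(-1)^lg_i$ for $j+l=r_i-1$.

By (3), $\frac{d}{dt}(pB_l)=pB_{l+1}+(e_1-\sum_iw_ic_i^0)B_l$. Therefore

$$
e_2^{(R)}=pB_R+\sum_{l<R}\Big[\Big(e_1-\sum_iw_ic_i^0\Big)B_l\Big]^{(R-1-l)}+\sum_i(w_i\,\partial_uh_i)^{(R)} .
$$

The highest derivative of $w_i$ comes from $l=r_i-1$ if $r_i\ge1$, and from the last sum if $r_i=0$. In both cases the term is $(-1)^{r_i}w_i^{(s_i)}g_i$. All coefficients are smooth functions of $x(t)$. ∎

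Unless stated otherwise, $R=\max(1,r_1,\dots,r_k)$.

### B. Conditions at the equilibrium

Near the origin, let $W(x)$ be the integral of $\sum_i\psi_i\circ\bar h_i$ along the closed-loop solution starting at $x$. Then

$$
W_x\,f(x,\kappa(x))+\sum_i\psi_i(\bar h_i(x))=0 .
$$

Differentiating the integral shows that $\bar p(t)=W_x(x(t))$ for large $t$. Thus $\bar e(t)=\Gamma(x(t))$, where

$$
\Gamma=W_xf_u+\sum_i\psi_i'(h_i)\,\partial_uh_i\qquad\text{at }u=\kappa(x).
$$

Put $\bar c_i=\partial_x\bar h_i(0)$. If $\psi_i(y)=a_iy^d+O(|y|^{d+1})$ for all $i$, then $\Gamma=\Gamma_d[a]+O(|x|^d)$, where

$$
\Gamma_d[a]=(\partial_xW_d)N+d\sum_ia_i(\bar c_ix)^{d-1}\partial_uh_i(0,0),\qquad (\partial_xW_d)\bar Mx=-\sum_ia_i(\bar c_ix)^d. \tag{7}
$$

The homogeneous polynomial $W_d$ of degree $d$ exists and is unique because $\bar M$ is Hurwitz.

The next two assumptions are used only to pass from finite-dimensional ambiguity to uniqueness and stability.

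**Assumption 3.** The eigenvalues $\lambda_1,\dots,\lambda_n$ of $\bar M$ are linearly independent over $\mathbb Q$, and all modes are excited.

The last phrase has the following meaning. Sternberg's theorem [18] says that a smooth vector field with Hurwitz linear part is smoothly linearisable near its equilibrium if no eigenvalue equals $\alpha\cdot\lambda$ for a multi-index with $|\alpha|\ge2$. Rational independence ensures this. There are thus complex modal coordinates $\hat x_j$ with $\dot{\hat x}_j=\lambda_j\hat x_j$, and we require that none vanishes on the trajectory.

Almost every real matrix has rationally independent eigenvalues. Excitation excludes only a null set of initial states.

**Assumption 4.** The linear map $\Gamma_d$ is injective for $d\ge3$, and $\Gamma_2$ is injective on $\{a:a_i=0\text{ for }i\in\mathcal K\}$.

For the cost structure of [1], only the quadratic test is needed.

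**Lemma 3.** If the channels depend on $x$ only and the $\bar c_i$ are linearly independent, then $\Gamma_d$ is injective for every $d\ge3$.

*Proof:* Let $\Gamma_d[a]=0$ and $Q=\sum_ia_i(\bar c_ix)^d$. The subspace $\mathcal U=\{v:\partial_vW_d\equiv0\}$ contains the range of $N$, so $(\partial_xW_d)Mx=-Q$. For $v\in\mathcal U$, differentiation gives

$$
\partial_vQ=-\partial_{Mv}W_d,\qquad \partial_v^2Q=0 .
$$

The second identity reads $\sum_ia_i(\bar c_iv)^2(\bar c_ix)^{d-2}=0$. Since $d\ge3$, it forces $a_i\bar c_iv=0$ for every $i$. Hence $\partial_vQ=0$ and $Mv\in\mathcal U$. Controllability gives $\mathcal U=\mathbb R^n$, so $W_d=0$ and $a=0$. ∎

### C. Trajectories that revisit their values

**Condition (R).** There are $\Delta,c>0$ such that, for every $t\ge t_0$, each channel $i$ outside some set $S(t)$ of at most $m$ channels has a time $t'\ge t+\Delta$ with

$$
y_i(t')=y_i(t),\qquad |\dot y_i(t')|\ge c\,|x(t)| .
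$$

This condition involves only the observed trajectory. It allows information to be carried outwards from the equilibrium at an exponential cost.

**Lemma 4.** Under (R), there is $L>0$ with the following property. If $p$ is smooth and $\|e\|_{C^R[t_0,\infty)}\le\eta$, then for every $\tau\ge t_1$,

$$
\|\psi\|_Y\le Ce^{L\tau}\Big(\eta+\max_i\max_{1\le l\le R+1}\sup_{t\ge\tau}|\psi_i^{(l)}(y_i(t))|\Big). \tag{8}
$$

*Proof:* Let $U=(w_i^{(s_i)})_i$ and $\mathcal E(t)=\sup_{s\ge t}(|Z(s)|+|U(s)|)$. This is finite by (4).

Fix $t$ and $i\notin S(t)$. Write $w_i=F\circ\hat y$, where $\hat y=y_i/|x(t)|$ and $F(\xi)=\psi_i'(|x(t)|\xi)$. By (2), the derivatives of $\hat y$ up to order $R$ are uniformly bounded at $t$ and $t'$. Also, $|\dot{\hat y}(t')|\ge c$.

The chain rule at $t'$ is therefore a triangular system with uniformly bounded inverse. It bounds $F,\dots,F^{(s_i)}$ at the common value $\hat y(t')=\hat y(t)$ by $C\mathcal E(t')$. The chain rule at $t$ then gives

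$$
|w_i^{(s_i)}(t)|\le C\mathcal E(t+\Delta),\qquad i\notin S(t).
$$

The rows $g_i$, $i\in S(t)$, are independent, uniformly in $t$ by compactness. Solving (6) for the remaining components of $U$ gives

$$
|U(t)|\le C\big(|Z(t)|+\mathcal E(t+\Delta)+\eta\big).
$$

Moreover, $|\dot Z|\le C(|Z|+|U|+\eta)$. Gronwall's inequality, applied backwards on $[t,t+\Delta]$, yields

$$
\mathcal E(t)\le C\big(\mathcal E(t+\Delta)+\eta\big).
$$

Iteration gives $\mathcal E(t_0)\le Ce^{L\tau}(\mathcal E(\tau)+\eta)$. Finally, $\|\psi\|_Y\le\mathcal E(t_0)$, while (2), (4) and the chain rule bound $\mathcal E(\tau)$ by a constant times the bracket in (8). ∎

**Lemma 5.** Let (R) and Assumptions 3 and 4 hold. Let $I$ be a compact interval with $0$ in its interior, and let $0<\theta<1$. There are $K,C$ such that, for admissible $\psi$ and smooth $p$ with $\|e\|_{C^R[t_0,\infty)}\le\eta$,

$$
\|\psi\|_Y\le C\eta^\theta\big(\eta+\|\psi\|_{C^K(I)}\big)^{1-\theta}. \tag{9}
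$$

*Proof:* We may assume $\eta>0$ and, by scaling, $\eta+\|\psi\|_{C^K(I)}=1$. Take integers $K>d>R$, to be chosen below.

Differentiating the integral for $W$ in linearising coordinates bounds $W$ in $C^K$ on a fixed neighbourhood of the origin. Hence $\Gamma$ is bounded there in $C^{K-1}$. Let $G_\alpha$ be its Taylor coefficients in the modal coordinates. Along the trajectory, $\hat x_j(t)=\xi_je^{\lambda_jt}$ with every $\xi_j\neq0$. By Lemma 1 and Taylor's formula,

$$
\Big|\sum_{|\alpha|\le K-2}G_\alpha\xi^\alpha e^{(\alpha\cdot\lambda)t}\Big|\le C\big(\eta+e^{-c_0(K-1)t}\big),\qquad t\ge t_1 .
$$

The exponents $\alpha\cdot\lambda$ are distinct, so the exponentials are linearly independent on $[0,1]$. Translating to $[\tau,\tau+1]$ and putting $\Lambda=\max_j|\operatorname{Re}\lambda_j|$, we obtain

$$
|G_\alpha|\le Ce^{\Lambda|\alpha|\tau}\big(\eta+e^{-c_0(K-1)\tau}\big).
$$

Choose $\tau=t_1+\log(1/\eta)/(c_0(K-1))$. For $|\alpha|<d$, this gives

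$$
|G_\alpha|\le C\eta^{\theta_1},\qquad \theta_1=1-\frac{\Lambda d}{c_0(K-1)} .
$$

Let $a^{(l)}=(\psi_i^{(l)}(0)/l!)_i$. By (7) and linearity, the part of $\Gamma$ of degree $l-1$ equals $\Gamma_l[a^{(l)}]$ plus a linear function of $a^{(2)},\dots,a^{(l-1)}$. Assumption 4 and induction give $|a^{(l)}|\le C\eta^{\theta_1}$ for $l\le d$.

By Taylor's formula for $\psi$, the bracket in (8) is now at most $C(\eta^{\theta_1}+e^{-c_0(d-R)\tau})$ for every $\tau\ge t_1$. This time choose $\tau=t_1+\log(1/\eta)/(c_0(d-R))$. Then

$$
\|\psi\|_Y\le C\eta^{\theta_1-L/(c_0(d-R))}.
$$

The constant $L$ does not depend on $d$ or $K$. Taking first $d$ and then $K$ large makes the exponent exceed $\theta$. ∎

We also use the following case of the Gagliardo–Nirenberg inequality [19]. For each $l$ and $0<\theta<1$, there are $K,C$ such that, on any interval of length at least one,

$$
\|g\|_{C^l}\le C\|g\|_{L^2}^\theta\|g\|_{C^K}^{1-\theta}. \tag{10}
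$$

**Theorem 1.** Let Assumptions 1 and 2 and Condition (R) hold.

(i) There is $d_0$ such that every ambiguity whose Taylor polynomial of degree $d_0$ at zero vanishes is trivial. In particular, $\dim\mathcal A(t_0)<\infty$.

(ii) If Assumptions 3 and 4 also hold, the IOC problem is solvable. For every $0<\theta<1$, there are $K,C$ such that all admissible $\psi$ satisfy

$$
\|\psi\|_Y\le C\,\mathcal S_\infty(\psi)^\theta\,\|\psi\|_K^{1-\theta}. \tag{11}
$$

*Proof:* (i) Choose $d_0$ with $c_0(d_0-R)>L$. For such an ambiguity, (8) holds with $\eta=0$, and its bracket is $O(e^{-c_0(d_0-R)\tau})$. Let $\tau\to\infty$.

(ii) Normalise $\|\psi\|_K=1$, with $K$ large. The residual of $\bar p$ is bounded in $C^{K-1}$. By Lemma 1, its $L^2$ norm is at most $C\mathcal S_\infty(\psi)$. By (10), its $C^R$ norm is at most $C\mathcal S_\infty(\psi)^{\sqrt\theta}$. Apply Lemma 5 to $\bar p$ with exponent $\sqrt\theta$. ∎

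The resulting error bound requires no differentiation of the measurements.

**Corollary 1.** Under the hypotheses of Theorem 1(ii), fix $\theta$, the corresponding $K$, and a bound $H$. Let $T\ge t_1+1$. Suppose the measured states and inputs lie in a fixed compact set, have channel values in $\mathcal J$, and are within $\varepsilon$ of $(x,u)$ in $L^2[t_0,T]$. Suppose a candidate with $\|\hat q\|_K\le H$ and a costate bounded by $H$ has soft residual at most $\varepsilon$ on these measurements. Then

$$
\|\hat q-q\|_Y\le C(\varepsilon+e^{-c_0T})^\theta .
$$

Here $C$ may depend on $H$ and $q$, but not on $T$ or on the basis used to represent $\hat q$.

*Proof:* Replacing the measurements by $(x,u)$ changes the residual by at most $C\varepsilon$. Subtracting the true cost and costate gives a $p$ with $\|e\|_{L^2[t_0,T]}\le C\varepsilon$. By (4), $|p(T)|\le C(\varepsilon+e^{-c_0T})$. Continuing $p$ by $p(T)e^{T-t}$ gives the same bound for $\mathcal S_\infty(\hat q-q)$. Apply (11). ∎

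### D. Trajectories that do not revisit their values

Call channel $i$ *fresh* at $t$ if $y_i(t)\ne0$, $\dot y_i(t)\neq0$, and $y_i(t')\ne y_i(t)$ for all $t'>t$. This is an open condition on $t$, because $y_i$ is strictly monotone near $t$ and afterwards stays a positive distance from $y_i(t)$.

**Theorem 2.** Let Assumptions 1 and 2 hold. Suppose at least $m$ channels are fresh at each time in $[t_0,t_*]$, and at least $m+1$ are fresh at $t_*$. The case $t_*=t_0$ is allowed. Then $\dim\mathcal A(t_0)=\infty$.

More precisely, let channel $j$ be fresh at $t_*$. There is an open interval $J\subset Y_j$ with endpoint $y_j(t_*)$ such that every function in $C_c^\infty(J)$ equals $\psi_j|_J$ for some ambiguity $\psi$. All components of $\psi$ can be taken compactly supported and zero near the origin.

*Proof:* Choose $t^+>t_*$ so that $j$ and $m$ other channels are fresh on $[t_*,t^+]$, and put $J=y_j((t_*,t^+))$. Start with the prescribed $\psi_j$, all other $\psi_i$ zero, and $p=0$. By freshness, $e=0$ on $[t^+,\infty)$.

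By compactness, divide $[t_0,t^+]$ into finitely many closed intervals, on each of which a fixed set $S$ of $m$ channels is fresh. Take $[t_*,t^+]$ as the last interval, with $j\notin S$. We extend the solution backwards across one such interval $[a,b]$ at a time.

Keep $\psi_i$ for $i\notin S$, and impose $e_1=0$ and $e_2^{(R)}=0$. By (6) and Assumption 2, these equations determine $w_i^{(s_i)}$ for $i\in S$. They thus form a linear differential system for $p$ and the $w_i^{(l)}$ with $i\in S$, $l<s_i$, with smooth coefficients and forcing. The existing solution satisfies this system to the right of $b$, so it continues smoothly over $[a,b]$. Since $e_2^{(R)}=0$, and $e_2=0$ to the right of $b$, we have $e_2=0$ on $[a,b]$.

For $i\in S$, the channel $y_i$ has non-zero derivative on $[a,b]$. The sets $y_i([a,b))$ and $y_i((b,\infty))$ lie on opposite sides of $y_i(b)\ne0$. Keep $\psi_i$ on the second side. On the first, define it by $\psi_i'(y_i(t))=w_i(t)$ and continue it smoothly with compact support. The two definitions join smoothly because $w_i$ is smooth across $b$.

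No step changes $\psi$ near zero or at a value already used. In particular, $\psi_j|_J$ is retained. ∎

**Remark 2.** Suppose $f$ and the $h_i$ are linear and the true running cost is strongly convex, with its minimum at the origin. Adding a small multiple of one of these ambiguities preserves strong convexity, and the observed trajectory remains globally optimal. Indeed, by convexity, the excess cost of a competitor $\tilde x$ on $[t_0,T]$ is at least $-p(T)(\tilde x(T)-x(T))$, where $p$ is the costate of the perturbed cost. This costate is bounded, as in (4). A competitor of finite cost lies in $L^2$, so the bound tends to zero along a sequence $T\to\infty$.

## IV. Solvability for under-damped and over-damped trajectories

Call the trajectory *under-damped* if

$$
x(t)=e^{\sigma t}\big(\operatorname{Re}(Ve^{\mathrm j\omega t})+o(1)\big), \tag{12}
$$

where $\bar MV=(\sigma+\mathrm j\omega)V$, $\omega>0$, and $\bar c_iV\ne0$ for all $i$. Its damping ratio is

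$$
\zeta=\frac{\delta}{\sqrt{1+\delta^2}},\qquad \delta=-\sigma/\omega .
$$

Call it *over-damped* if the same conditions hold with $\omega=0$ and real $V$. Under Assumption 3, one of the two cases occurs whenever every channel sees the slowest mode.

In the under-damped case, write $\bar c_iV=\rho_ie^{-\mathrm j\varphi_i}$ with real $\rho_i\neq0$ and $\varphi_i\in[0,\pi)$. Then

$$
y_i(t)=\rho_ie^{\sigma t}\big(\cos(\omega t-\varphi_i)+o(1)\big). \tag{13}
$$

This expansion may be differentiated, since $y_i^{(l)}=\bar c_i\bar M^lx+O(|x|^2)$. Order the phases increasingly, extend them by $\varphi_{i+k}=\varphi_i+\pi$, and set

$$
\gamma_-=\min_i(\varphi_{i+m}-\varphi_i),\qquad \gamma_+=\max_i(\varphi_{i+m}-\varphi_i).
$$

### A. The critical damping ratio

Measured from an extremum, a damped cosine is a multiple of

$$
P(s)=e^{-\delta s}(\cos s+\delta\sin s),\qquad P'(s)=-(1+\delta^2)e^{-\delta s}\sin s .
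$$

There is a unique $\beta\in(0,\pi)$ at which it has fallen to the height of its next peak, $P(\beta)=P(2\pi)$. Equivalently,

$$
e^{\delta(2\pi-\beta)}(\cos\beta+\delta\sin\beta)=1. \tag{14}
$$

At a solution, the left side has negative derivative in $\beta$ and positive derivative in $\delta$. Thus $\beta$ increases strictly with $\delta$. By (14), it tends to $0$ as $\delta\to0$ and to $\pi$ as $\delta\to\infty$.

Let $\zeta_c(\gamma)$ be the damping ratio at which $\beta=\gamma$, with $\zeta_c(0)=0$ and $\zeta_c(\pi)=1$. Define

$$
\zeta_-=\zeta_c(\gamma_-),\qquad \zeta_+=\zeta_c(\gamma_+).
$$

We call $\zeta_-$ the *critical damping ratio*. For equally spaced phases, $\zeta_-=\zeta_+$.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(i) If the trajectory is under-damped with $\zeta<\zeta_-$, then (R) holds for every sufficiently large $t_0$, and $\dim\mathcal A(t_0)<\infty$. Under Assumptions 3 and 4, the IOC problem is solvable and (11) holds for these $t_0$.

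(ii) If it is under-damped with $\zeta>\zeta_-$, then $\dim\mathcal A(t_0)=\infty$ for arbitrarily large $t_0$.

(iii) Suppose it is under-damped with $\zeta>\zeta_+$, or over-damped. Then, for every sufficiently large $t_0$, the restrictions of the ambiguities to the visited part of any neighbourhood of zero form an infinite-dimensional space.

If the closed loop and the channels are linear and the $o(1)$ term in (12) is absent, (i) and (iii) hold for every $t_0$.

*Proof:* In the under-damped case, let $\chi_i(t)=\omega t-\varphi_i+\arctan\delta$, taken modulo $\pi$. This is the phase of channel $i$ measured from the last extremum of the leading term in (13). Shifted to such an extremum and normalised, $y_i$ converges to $P$ in $C^1[0,\infty)$ as the extremum moves to infinity. Fix a small $\varepsilon>0$. Two facts follow for large $t$.

First, suppose $\chi_i(t)\in[\beta+\varepsilon,\pi-\varepsilon]$. Then $P(\chi_i(t))$ lies in a fixed compact subset of $(P(\pi),P(2\pi))$. This value recurs in a fixed compact subset of $(\pi,2\pi)$, where $P'>0$. By $C^1$ convergence, $y_i(t)$ recurs at some $t'\ge t+\varepsilon/\omega$ with $|\dot y_i(t')|\ge ce^{\sigma t}$. Since $|x(t)|\le Ce^{\sigma t}$, this is the requirement in (R).

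Second, suppose $\chi_i(t)\in[\varepsilon,\beta-\varepsilon]$. The derivative $P'$ is bounded away from zero on $[\varepsilon,\beta]$, and $P(\beta-\varepsilon)>\max_{s\ge\beta}P(s)>0$. By the same convergence, channel $i$ is fresh at $t$.

(i) Here $\beta<\gamma_-$. Choose $\varepsilon$ with $\beta+2\varepsilon<\gamma_-$. An interval of length $\beta+2\varepsilon$ contains at most $m$ of the extended phases. Hence the first fact applies to all but at most $m$ channels, which proves (R). Theorem 1 gives the rest.

(ii) Here $\beta>\gamma_-$. Choose $\varepsilon$ with $\beta-2\varepsilon>\gamma_-$. Some interval of length $\beta-2\varepsilon$ contains $m+1$ phases. Thus every late half-period contains a time with $m+1$ fresh channels. Apply Theorem 2 with $t_0=t_*$ equal to that time.

(iii) If $\beta>\gamma_+$, choose $\varepsilon$ with $\beta-2\varepsilon>\gamma_+$. Every interval of this length contains at least $m$ phases. So at least $m$ channels are fresh at every late time, and $m+1$ at arbitrarily late times. In the over-damped case, $\dot y_i/y_i\to\sigma<0$, so all $k$ channels are eventually fresh. In either case, apply Theorem 2 with $t_*$ so large that $J$ lies in the given neighbourhood.

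Without the error terms, the two facts hold at all times. ∎

**Remark 3.** If $\zeta<\zeta_-$, Assumption 4 consists of finitely many rank tests. Apply Theorems 1(i) and 3(i) to the linearised plant and channels, with the trajectory $\operatorname{Re}(Ve^{(\sigma+\mathrm j\omega)t})$. If $\Gamma_d[a]=0$, then $\psi_i(y)=a_iy^d$ is an ambiguity for that problem. Hence $a=0$ whenever $d>d_0$.

**Remark 4.** Part (i) extends to an earlier $t_0$ if, at each earlier time, all but at most $m$ channels later recross their present value with non-zero speed. The implicit function theorem and compactness then give the uniform constants in (R).

### B. Finite observation windows

Theorem 1 obtains the Taylor coefficients at zero from the infinite tail. With lighter damping, finitely many oscillations are enough. The reason is that each channel crosses each value at some moment when it is the fastest channel, in a suitable weighted sense.

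**Lemma 6.** For every $\gamma_0\in(0,\pi/2]$ there is $\zeta_0(\gamma_0)\in(0,\zeta_c(\gamma_0)]$ with the following property. Suppose the trajectory is under-damped with $\zeta<\zeta_0(\gamma_0)$, and its phases are at least $\gamma_0$ apart modulo $\pi$. Then there are compact intervals $I_i$ with $0$ in their interiors, positive continuous functions $\mu_i$ on $I_i$, and constants $0<\vartheta<1$, $c>0$, $T_1<\infty$ such that, for each $i$ and $\xi\in I_i$, some $t\in[t_0,T_1]$ satisfies $y_i(t)=\xi$, $|\dot y_i(t)|\ge c$, and

$$
y_j(t)\in I_j,\qquad \mu_j(y_j(t))\,|\dot y_j(t)|\le\vartheta\,\mu_i(\xi)\,|\dot y_i(t)|\qquad(j\ne i). \tag{15}
$$

*Proof:* First consider the exact spiral $X_j(s)=r\cos\alpha_j$, $s\in\mathbb R$, where $r=e^{-\delta s}$ and $\alpha_j=s-\varphi_j$. Use the interval $[-1,1]$ and the weight $\mu(\xi)=e^{\xi^2/(2b^2)}$. We choose $b$, then $\varepsilon$, then $\delta$ small, depending only on $\gamma_0$.

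Put $v_j=r|\sin\alpha_j|$. Apart from the common factor $e^{r^2/(2b^2)}$, the weighted speed $\mu(X_j)|X_j'|$ equals

$$
\nu_j=e^{-v_j^2/(2b^2)}\,\big|v_j\pm\delta|X_j|\big|,
$$

with the plus sign if $\sin2\alpha_j\ge0$ and the minus sign otherwise. The function $F(v)=ve^{-v^2/(2b^2)}$ has its unique maximum at $v=b$.

Fix $i$ and $\xi\in[-1,1]$. Consider the two turns following the moment when $r=\sqrt{\xi^2+b^2}$. During these turns $r$ decreases by $O(\delta)$, so it remains larger than $|\xi|$. They contain a quarter-turn on which $X_i$ moves towards zero and passes through $\xi$. At that crossing, $\alpha_i\in(0,\pi/2]$ modulo $\pi$ and $v_i=b+O(\delta)$. Therefore

$$
\nu_i\ge F(b)-C\delta^2+\tfrac12\delta|\xi|,\qquad |X_i'|\ge b/2. \tag{16}
$$

Let $j\ne i$. If $r\le1-b$, then $|X_j|\le1-b$. Otherwise $|\sin\alpha_i|\le3b$, so for small $b$ the angle $\alpha_j$ is at least $\gamma_0/2$ from $\pi\mathbb Z$. Then $|X_j|\le\sqrt{1+b^2}\cos(\gamma_0/2)<1$. In both cases $X_j$ is uniformly inside $[-1,1]$.

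If $|v_j-b|\ge\varepsilon$, then $\nu_j\le F(v_j)+\delta$. For small $\delta$, this is uniformly below the bound (16).

If $|v_j-b|<\varepsilon$, use

$$
v_j^2-v_i^2=r^2\sin(\alpha_j+\alpha_i)\sin(\alpha_j-\alpha_i).
$$

Here $r\ge b/2$ and $|\sin(\alpha_j-\alpha_i)|\ge\sin\gamma_0$. For small $\varepsilon$ and $\delta$, the sum $\alpha_i+\alpha_j$ is thus within $\gamma_0/4$ of $\pi\mathbb Z$. It follows that $2\alpha_i\in[3\gamma_0/4,\pi-3\gamma_0/4]$ modulo $2\pi$, and that $2\alpha_j$ is within $\gamma_0/2$ of $-2\alpha_i$ modulo $2\pi$. Consequently $|\xi|\ge c$ and $\sin2\alpha_j<0$. Hence $\nu_j\le F(b)$, whereas (16) gives $\nu_i\ge F(b)+c\delta$.

For each fixed small $\delta>0$, all the required inequalities therefore hold with uniform margins, and the chosen crossings lie in a compact range of $s$.

As $\tau\to\infty$ in $(2\pi/\omega)\mathbb Z$, the functions $y_j(\tau+s/\omega)/(\rho_je^{\sigma\tau})$ converge to $X_j(s)$ in $C^1$ on compact sets. The crossings are uniformly transversal, so they and the inequalities persist. For one large $\tau$, take $I_j=|\rho_j|e^{\sigma\tau}[-1,1]$ and $\mu_j(y)=\mu\big(y/(\rho_je^{\sigma\tau})\big)/|\rho_j|$. ∎

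**Theorem 4.** Let Assumptions 1–4 and the hypotheses of Lemma 6 hold. Let $t_0$ be such that (R) holds, as it does for all large $t_0$. Then there are finite $T,R',C$ such that

$$
\|\psi\|_Y\le C\|e_2\|_{C^{R'}[t_0,T]} \tag{17}
$$

for every admissible $\psi$ and every $p$ with $e_1=0$ on $[t_0,T]$. In particular, every ambiguity on $[t_0,T]$ is trivial. Moreover, (11) holds with $\mathcal S_T$ in place of $\mathcal S_\infty$.

*Proof:* Let $I=\bigcap_iI_i$, and take $K\ge R+2$ from Lemma 5 with $\theta=1/2$. Write

$$
a=\|\psi\|_Y,\qquad H=\|\psi\|_{C^K(I)},\qquad \eta_T=\|e_2\|_{C^{R'}[t_0,T]} .
$$

The time $T$ is large. Until it is fixed, all constants are independent of it.

*Step 1: high derivatives are controlled by low ones.* By (4) on $[t_1,t_1+1]$ and the equation $e_1=0$, we have $|p|\le C(a+\eta_T)$ on $[t_0,T_1]$. Use Lemma 2 with $R'\ge K+R$ in place of $R$, so that now $s_j=R'-r_j$. Put

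$$
D=\max_j\sup_{I_j}\frac{|\psi_j^{(s_j+1)}|}{\mu_j^{s_j}},\qquad D_0=\max_j\|\psi_j\|_{C^{s_j}(I_j)} .
$$

At a time supplied by Lemma 6, $w_j^{(s_j)}=\psi_j^{(s_j+1)}(y_j)\,\dot y_j^{\,s_j}+O(D_0)$, and the lower derivatives of $w_j$ are $O(D_0)$.

Isolate channel $i$ in (6) and divide by $|g_i|\nu^{s_i}$, where $\nu=\mu_i(\xi)|\dot y_i|$. By (15), the leading term of each channel $j\neq i$ contributes at most

$$
D\,\frac{|g_j|}{|g_i|}\,\vartheta^{R'-r_j}\,\nu^{\,r_i-r_j}.
$$

Both $\nu$ and $|g_i|$ are bounded above and away from zero. Taking the supremum over $i$ and $\xi$ gives

$$
D\le C_0\vartheta^{R'}D+C(D_0+a+\eta_T),
$$

with $C_0$ independent of $R'$. Fix $R'$ with $C_0\vartheta^{R'}\le1/2$. Interpolation of intermediate derivatives gives $D_0\le\varepsilon D+C_\varepsilon a$ for every $\varepsilon>0$. Absorbing the terms in $D$, we obtain

$$
H\le D_0\le C(a+\eta_T). \tag{18}
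$$

*Step 2: cutting off the tail.* Multiply $p$ by a translate of a fixed smooth cut-off that equals one up to $T-1$ and zero from $T-1/2$ onwards. For $t\ge T-1$, the signal $w$ and its first $R$ derivatives are at most $Ce^{-c_0T}H$, by (2) and $\psi_i'(0)=0$.

On $[T-1,T]$, (4) and $e_1=0$ bound $p$ and its first $R+1$ derivatives by $C(\eta_T+e^{-c_0T}H)$. The cut-off costate thus has a residual whose $C^R[t_0,\infty)$ norm $\eta$ satisfies

$$
\eta\le C(\eta_T+e^{-c_0T}H).
$$

Lemma 5 gives $a\le C\eta^{1/2}(\eta+H)^{1/2}$. Substituting into (18) and using Young's inequality yields

$$
H\le C(\eta+\eta_T)\le C\eta_T+Ce^{-c_0T}H .
$$

Fix $T$ so large that the last coefficient is at most $1/2$. Then $H$, $\eta$ and $a$ are all at most $C\eta_T$, which proves (17).

*Step 3: the soft residual.* Take any costate whose residual has $L^2[t_0,T]$ norm $\varepsilon$. Replace it by the solution of $e_1=0$ with the same initial value. By Gronwall's inequality, the new $e_2$ has $L^2$ norm at most $C\varepsilon$. By (4), its $C^{K-1}$ norm is at most $C(\varepsilon+\|\psi\|_K)$ for any fixed $K$. Apply (10) and (17), with $K$ large. Let $\varepsilon$ decrease to $\mathcal S_T(\psi)$, which is at most $C\|\psi\|_K$. ∎

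### C. Linear and mechanical primary problems

**Case 1: linear-quadratic problems.** Let the plant be linear and controllable, with $n\ge2$ and one input. Let $y_i=x_i$ and $\ell_0=Eu^2$, let the true penalties be quadratic, and let the optimal closed loop be Hurwitz.

**Corollary 2.** (i) Suppose Assumption 3 holds and the trajectory is under-damped with $\zeta<\zeta_-$. If it determines the quadratic weights, then every sufficiently late tail determines the penalties among all smooth candidates, on the ranges it visits.

(ii) Suppose $n=2$ and $\bar M=\begin{bmatrix}\sigma&\omega\\-\omega&\sigma\end{bmatrix}$ with $\omega>0$, as in [1]. Let $x(t_0)\ne0$ be arbitrary. The quadratic weights are determined if and only if

$$
\omega(N_2^2-N_1^2)\ne2\sigma N_1N_2. \tag{19}
$$

Define

$$
\delta_*=e^{-3\pi\delta_*/2}=0.2744\ldots,\qquad \zeta_*=\frac{\delta_*}{\sqrt{1+\delta_*^2}}=0.2646\ldots
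$$

If (19) holds and $\zeta<\zeta_*$, the IOC problem is solvable and (11) holds. If $\zeta>\zeta_*$, then $\dim\mathcal A(t_0)=\infty$.

*Proof:* (i) By Lemma 1, $\psi_i(y)=a_iy^2$ is an ambiguity exactly when the linear function $\Gamma_2[a]$ vanishes on the trajectory. The trajectory spans $\mathbb R^n$, so the weights are determined exactly when $\Gamma_2$ is injective. Lemma 3 then gives Assumption 4, and Theorem 3(i) applies.

(ii) The eigenvalues $\sigma\pm\mathrm j\omega$ are rationally independent, and both modes are excited. The map $\Gamma_2$ has a kernel exactly when some non-zero quadratic $W_2$ satisfies $(\partial_xW_2)N=0$ and $(\partial_xW_2)\bar Mx$ has no $x_1x_2$ term. Up to scale, $W_2=(N_2x_1-N_1x_2)^2$. The coefficient of $x_1x_2$ is then $2[\omega(N_2^2-N_1^2)-2\sigma N_1N_2]$, which gives (19).

The eigenvector is a multiple of $(1,\mathrm j)^T$, so $\gamma_-=\gamma_+=\pi/2$. Equation (14) becomes $\delta=e^{-3\pi\delta/2}$. Apply Theorem 3, including its last statement. ∎

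**Case 2: fully actuated mechanical plants.** When $\zeta_-<\zeta<\zeta_+$, Theorem 3 leaves open whether the penalties are still determined near zero. For position and velocity penalties they are.

**Theorem 5.** Let $x=(z,v)$, $\dot z=v$ and $\dot v=F(z,v,u)$, with $z,v,u\in\mathbb R^m$ and $F_u$ invertible along the trajectory. Let the channels be the components of $z$ and $v$, and let Assumption 1 hold. Assumptions 2–4 are not required.

(i) If the trajectory is under-damped, with any $\zeta<1$, there are a finite $T$ and a neighbourhood of zero on which every ambiguity on $[t_0,T]$ vanishes.

(ii) If it is over-damped, the conclusion of Theorem 3(iii) holds.

*Proof:* The equation $e_2=0$ forces the velocity part of $p$ to vanish. The equation $e_1=0$ then splits into one equation for each degree of freedom. Dropping its index, this is

$$
\frac{d}{dt}\psi_v'(v(t))=\psi_z'(z(t)). \tag{20}
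$$

Conversely, every admissible solution of these equations is an ambiguity.

(i) Put $G(v)=v\psi_v'(v)-\psi_v(v)$. By (20), $G(v(t))-\psi_z(z(t))$ is constant.

Consider a reversal, where $v=0$ and $\dot v=\alpha\ne0$. Near it, $v$ can serve as a parameter. Integrating $dz/dv=v/\dot v$ gives

$$
z=z_*+\frac{v^2-\mu v^3+O(v^4)}{2\alpha},\qquad \mu=\frac{2\ddot v}{3\alpha^2},
$$

where $\ddot v$ is evaluated at the reversal. The two nearby velocities at the same position are exchanged by a smooth involution $\iota(v)=-v+\mu v^2+O(v^3)$. Thus $G\circ\iota=G$ near zero.

By (13), $\ddot v/\dot v\to2\sigma\neq0$ along the reversals, while $\dot v$ alternates in sign. Two consecutive late reversals therefore have $\mu_1\ne\mu_2$. Hence $G$ is invariant under

$$
\iota_2\circ\iota_1(v)=v+(\mu_2-\mu_1)v^2+O(v^3).
$$

On each side of zero, the iterates of this map or of its inverse converge to zero. By continuity, $G$ is constant on a neighbourhood of zero that depends only on the trajectory. Since $G'=v\psi_v''$, admissibility gives $\psi_v=0$ there.

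Choose $T$ so that the window contains these reversals and a later full oscillation with $v$ in that neighbourhood, for every degree of freedom. Then (20) gives $\psi_z=0$ near zero.

(ii) For large $t_0$, both $z$ and $v$ have non-vanishing derivatives on $[t_0,\infty)$. Choose any smooth $\psi_v$ with compact support in the interior of the range of $v$. Equation (20) defines a matching admissible $\psi_z$. ∎

## V. Examples

**Example 1.** For $\delta>0$, consider

$$
\dot x_1=-\delta x_1+x_2,\qquad \dot x_2=-x_1+u,
$$

with running cost $2\delta^2x_1^2+\delta^2x_2^2+u^2$. The Riccati solution is $\delta I$ and the optimal feedback is $u=-\delta x_2$. Corollary 2(ii) applies with $\sigma=-\delta$ and $\omega=1$, and (19) holds. So the two quadratic weights are recoverable for every $\delta$.

For $\delta<\delta_*$, every non-zero trajectory also certifies that the state penalties are quadratic on the visited ranges. For $\delta>\delta_*$, the trajectory is globally optimal for an infinite-dimensional family of strongly convex additive costs that differ on those ranges (Remark 2). A rank test in the quadratic basis cannot detect this transition.

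**Example 2.** Consider the pendulum $\dot x_1=x_2$, $\dot x_2=-\sin x_1+u$, with running cost $q_1(x_1)+q_2(x_2)+u^2$. Assumption 4 holds by Lemma 3, since $W_2=x_1^2$ has derivative $2x_1x_2$ along the flow. The phase gap is $\gamma_-=\arccos\zeta$. By (14), the condition $\zeta<\zeta_-$ becomes

$$
2\zeta<e^{-\delta(2\pi-\arccos\zeta)},
$$

whose threshold is approximately $0.192$.

If $q_1''(0)=q_2''(0)=0.08$, the local optimal regulator has $\zeta\approx0.14$. Every sufficiently late tail then determines both penalties on the ranges it visits, whatever their higher-order shape.

**Example 3.** Example 1 of [1] has $\dot x_1=-x_2$ and $\zeta\approx0.977$. By Theorem 5(i), a finite window determines smooth state penalties near zero. By Theorem 3(ii), some tails do not determine them on the whole visited range. Example 2 of [1] is over-damped, so by Theorem 5(ii) its late tails do not determine them on any neighbourhood of zero.

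## VI. Conclusion

For additive costs, what one trajectory reveals about the shape of the penalties depends on how many penalised signals are simultaneously at values that never recur. Under Assumptions 1–4, and apart from the borderline case $\zeta=\zeta_-$, all sufficiently late tails of an under-damped trajectory determine the penalties on their visited ranges exactly when $\zeta<\zeta_-$. Under a smoothness bound, the soft-constrained method is then stable independently of the basis. With distinct phases and sufficiently light damping, a finite window is enough.

Three questions remain open: the borderline case, uniqueness near the equilibrium for general plants when $\zeta_-<\zeta<\zeta_+$, and whether finite windows suffice throughout $\zeta<\zeta_-$. The proofs also do not give practical values for the smoothness order $K$, the window length $T$ or the ratio $\zeta_0$.
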